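\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{Tail weight and the computational cost of\\ sparse quantile index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile index regression lets the location, scale and shape of a tail depend on linear indices and leaves the rest of the distribution unspecified. This paper asks how many observations an efficient algorithm needs to fit it. We assume that $s$ of $p$ covariates are active, the coefficients have bounded norm, and the design is sub-Gaussian and well conditioned. For every smooth and regularly identified model, exhaustive search needs only $O(s\log p)$ observations. We give a low-dimensional criterion that sorts these models into three classes, in which efficient algorithms need about $s$, about $s^2$, and at least $s^3$ observations. The lower bounds concern statistical query algorithms, in the worst case over designs, with $p\ge s^2$ and up to logarithmic factors. We then consider tails specified above a level $\tau_0>1/2$, with an identity location link and a softplus or exponential scale link. Tukey lambda, generalized Pareto and generalized extreme value tails are in the first class if and only if the extreme value index is restricted to be nonnegative. Normal tails are in the second class. If a finite endpoint is allowed, the three families need at least $s^2$ observations, and at least $s^3$ when $\tau_0$ is close to one.
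\end{abstract}

\textit{Keywords}: Extreme quantiles; High-dimensional analysis; Inverse regression; Partially parametric model; Statistical queries.

\section{Introduction}

Quantile regression \citep{KB78} is often needed at levels where few observations are available, and many covariates make this scarcity worse. Recent high-dimensional methods obtain convex programs by giving the covariates a restricted role. \citet{TWL24} use linear quantiles with a common tail index, \citet{STW24} model the Pareto exponent, and \citet{CZ26} let the covariates rescale a fixed tail.

The quantile index regression (QIR) of \citet{ZSLT21}, revised in \citet{ZZSL25}, lets location, scale and shape vary together. It assumes that
\begin{equation}\label{eq:qir}
Q_Y(\tau\mid X)=Q(\tau,B'X),\qquad \tau\in\cI,
\end{equation}
where $Q$ is a known quantile function with $d$ indices, $B$ is a $p\times d$ matrix with $s$ nonzero rows, and $\cI$ is typically an upper range of levels. The model is fitted at moderate levels and then extrapolated. \citet{ZSLT21} proved the rate $(s\log p/n)^{1/2}$ for the global minimizer of a nonconvex loss over a ball centered at the true parameter. They computed it by gradient descent, with no guarantee of reaching that minimizer. The promise of the method thus rests on a further question: can an efficient algorithm succeed with $n\asymp s\log p$ observations?

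Two lines of work bear on this question. The first fixes a symmetric design. For Gaussian covariates, the cost of learning an index model is governed by the first nonconstant moment of the index given the response \citep{DPLB24,DLB25,DIKZ25}, an idea that goes back to inverse regression \citep{Li91}. \citet{CWLYW26} treat sparse single indices, and \citet{LM26} treat spherical designs. Gaps between $s$ and $s^2$ are known for models with a sign symmetry, such as phase retrieval and symmetric mixtures of regressions \citep{FLWY18,AV23}. Model \eqref{eq:qir} has no such symmetry when its indices are identified.

The second line allows general designs and uses boosting. \citet{Kalai04} learns a monotone function of one index under any design. \citet{GHKRS23} characterize, by a weak learning condition, when multicalibration yields the Bayes predictor. \citet{DKM26} learn multi-index classifiers under log-concave designs from polynomially many observations. These results do not determine the power of $s$ that a given model requires.

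This paper answers the question, and the answer depends on the weight of the tail. The three main contributions are as follows.
\begin{itemize}
\item[(a)] Section \ref{sec:general} treats all smooth and regularly identified models, under well-conditioned sub-Gaussian designs and with $B$ bounded. Call a joint law of index and response a \emph{masking pair of order $k$} if it obeys the model, the index is random, and its first $k$ conditional moments do not depend on the response. Let $k=1$ or $2$. If there is no such pair, a polynomial-time estimator attains the rate $(s\log p/n)^{1/2}$ once $n\gtrsim s^k\log p$. If there is one, efficient statistical query (SQ) algorithms need about $s^{k+1}$ observations.
\item[(b)] Section \ref{sec:tails} decides the criterion for standard tails on $\cI=(\tau_0,1)$, $\tau_0>1/2$, with an identity location link and a softplus or exponential scale link; see Table \ref{tab}. In particular, the Tukey lambda model with the links of \citet{ZSLT21} has a statistical--computational gap for every such $\tau_0$. It needs at least about $s^3$ observations when $\tau_0$ is close to one.
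\item[(c)] The gap in these examples can be removed at the modeling stage. It disappears if location and scale are defined through quantiles at levels inside $\cI$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Observations needed by efficient algorithms in Examples \ref{ex:power} and \ref{ex:evt}, up to logarithmic factors. Lower bounds are for SQ algorithms, the worst design and $p\ge s^2$. Exhaustive search needs $O(s\log p)$ in every row.}\label{tab}
\begin{tabular}{ll}
\toprule
Tail & Sample size\\
\midrule
Extreme value index $\xi\ge0$ & at most $s$\\
Density proportional to $\exp(-|x|^\alpha)$, $\alpha<2$ & at most $s$\\
Density proportional to $\exp(-|x|^\alpha)$, $\alpha\ge2$ & $s^2$\\
$\xi<0$ allowed, any $\tau_0>1/2$ & at least $s^2$\\
$\xi<0$ allowed, $\tau_0$ close to one & at least $s^3$\\
\bottomrule
\end{tabular}
\end{table}

Our algorithm adapts the level-set boosting of \citet{Kalai04} and \citet{GHKRS23}. Our lower bound uses the hidden direction construction of \citet{DKS17} and the average correlation method of \citet{FGRVX17}; singular hidden laws were handled by \citet{DKRS23} for dense directions. The new ingredients are the criterion at which these two arguments meet, and the construction of masking pairs for light and bounded tails.

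Section 3 describes the algorithm, Section 4 discusses what remains open, and the Appendix contains all proofs. We write $\|\cdot\|$ and $\|\cdot\|_\Fr$ for the Euclidean and Frobenius norms, and $I(\cdot)$ for an indicator. Positive constants $c$ and $C$ may change from line to line. They may depend on the model and on the constant $A$ below, but never on $n$, $p$ or $s$.

\section{Quantile index regression and its computational cost}

\subsection{The model and its masking pairs}

Let $\cI\subset(0,1)$ be open, and let $\Gamma\subset\R^d$ be a nonempty closed set known to contain the index. Link functions are absorbed into $Q$. The following is assumed throughout.

\begin{assumption}\label{as}
The function $Q$ is twice continuously differentiable on $\cI\times\R^d$, and $\partial_\tau Q>0$. There are $\tau_1,\dots,\tau_K\in\cI$ such that $q(\gamma)=(Q(\tau_1,\gamma),\dots,Q(\tau_K,\gamma))'$ is one-to-one with a continuous inverse, and its Jacobian $J(\gamma)$ has rank $d$ everywhere.
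\end{assumption}

Model \eqref{eq:qir} is then equivalent to $P\{Y\le Q(\tau,B'X)\mid X\}=\tau$ for all $\tau\in\cI$. Nothing is assumed at other levels. We even allow $Y=\pm\infty$, so that the model is closed under weak limits. The pairs constructed for our examples have real responses.

For $A\ge2$, $p\ge 2$ and $1\le s\le p$, let $\cM(s,p,A)$ be the class of laws of $(X,Y)$ that satisfy \eqref{eq:qir} and the following conditions.
\begin{itemize}
\item $X_1=1$, and every unit vector $u$ has $E\exp\{(u'X)^2/A^2\}\le2$ and $E(u'X)^2\ge1/A$.
\item $\|B\|_\Fr\le A$, the matrix $B$ vanishes outside a set of $s$ rows that includes the first, and $Z=B'X\in\Gamma$ almost surely.
\end{itemize}
The law of $X$ is otherwise arbitrary and unknown. Let $\Psi_k(z)$ be the vector of all monomials of degrees $1,\dots,k$ in $z\in\R^d$.

\begin{definition}
A random pair $(Z,Y)$ is \emph{admissible} if $Z\in\Gamma$ almost surely, $E\exp(c\|Z\|^2)<\infty$ for some $c>0$, and $P\{Y\le Q(\tau,Z)\mid Z\}=\tau$ for all $\tau\in\cI$. It is a \emph{masking pair of order $k$} if, in addition, $Z$ is not almost surely constant and
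\[
E\{\Psi_k(Z)\mid Y\}=E\Psi_k(Z).
\]
\end{definition}

The definition does not involve $n$, $p$, $s$ or the design. We shall apply it to two examples. In both, $\cI=(\tau_0,1)$ with $1/2<\tau_0<1$, and $g(x)$ is either $e^x$ or the softplus function $\log(1+e^x)$.

\begin{example}\label{ex:power}
Let $\Gamma=\R^2$ and $Q(\tau,\gamma)=\gamma_1+g(\gamma_2)S(\tau)$, where $S$ is the quantile function of the density proportional to $\exp(-|x|^\alpha)$, $\alpha>0$. The case $\alpha=2$ is a normal tail.
\end{example}

\begin{example}\label{ex:evt}
Let $\Gamma=\R^2\times\Gamma_3$ and $Q(\tau,\gamma)=\gamma_1+g(\gamma_2)S(\tau,\xi)$ with $\xi=g_3(\gamma_3)$. Here $g_3:\R\to(-1,\infty)$ is twice continuously differentiable with $g_3'>0$, and $S(\tau,\xi)$ is one of
\[
\frac{(1-\tau)^{-\xi}-\tau^{-\xi}}{\xi},\qquad
\frac{(1-\tau)^{-\xi}-1}{\xi},\qquad
\frac{(-\log\tau)^{-\xi}-1}{\xi},
\]
extended continuously to $\xi=0$. These are the Tukey lambda, generalized Pareto and generalized extreme value families, and $\xi$ is the extreme value index. The numerical work of \citet{ZSLT21} uses the first family, with softplus $g$ and $g_3=g-1$.
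\end{example}

\begin{lemma}\label{lem:ex}
Examples \ref{ex:power} and \ref{ex:evt} satisfy Assumption \ref{as}.
\end{lemma}

\subsection{Upper and lower bounds}\label{sec:general}

We begin with the benchmark in which computation is free. Estimators may use the values of $s$ and $A$.

\begin{theorem}\label{thm:info}
There is an estimator $\widehat B$ such that, for $n\ge Cs\log p$ independent observations from any law in $\cM(s,p,A)$,
\begin{equation}\label{eq:rate}
P\Big\{\|\widehat B-B\|_\Fr\le C\sqrt{s\log p/n}\Big\}\ge1-C/p.
\end{equation}
\end{theorem}

Running times below count arithmetic operations and evaluations of $Q$, its first derivatives and elementary functions. An SQ algorithm \citep{Kearns98,FGRVX17} has no direct access to the sample. It adaptively submits functions $\phi(x,y)$ with values in $[0,1]$. The oracle $\mathrm{VSTAT}(n)$ may return any number within $\max[1/n,\{\mu(1-\mu)/n\}^{1/2}]$ of $\mu=E\phi(X,Y)$, which is the accuracy that $n$ observations provide. Computation between queries is unrestricted.

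\begin{theorem}\label{thm:upper}
Let $k\in\{1,2\}$, and suppose that there is no masking pair of order $k$. Then, for $n\ge Cs^k\log p$, the estimator of Section 3 satisfies \eqref{eq:rate} on $\cM(s,p,A)$. Its running time is $O(np)$ if $k=1$, and polynomial in $n$ and $p$ if $k=2$. Moreover, for each $\epsilon>0$ and $n\ge C_\epsilon s^k$, an SQ algorithm attains $\|\widehat B-B\|_\Fr\le\epsilon$ with at most $C_\epsilon p^k\log n$ queries to $\mathrm{VSTAT}(n)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k\in\{1,2\}$, and suppose that there is a masking pair of order $k$. There are constants $A$, $C$ and $c$ with the following property. Let $s\ge C$, $p\ge s^2$ and $n\ge1$, and let $\ell_0$ be a loss function with values in $[0,1]$. Consider a randomized algorithm that makes at most $N$ queries to $\mathrm{VSTAT}(n)$ and returns a matrix $\widehat B$ and a predictor $\widehat f$. Then, for some law in $\cM(s,p,A)$ with $E(XX')=I_p$ and some valid oracle,
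\[
\|\widehat B-B\|_\Fr\ge c\qquad\text{and}\qquad E\ell_0\{Y,\widehat f(X)\}\ge\inf_aE\ell_0(Y,a)-n^{-1/2}
\]
with probability at least $1-C(N+1)n^C\exp\{-cs\,n^{-1/(k+1)}\}$.
\end{theorem}

If $n\le(s/\log^2p)^{k+1}$ and $p$ is large, Theorem \ref{thm:lower} rules out all algorithms with at most $p^{c\log p}$ queries. They cannot estimate $B$, and they predict essentially no better than a rule that ignores the covariates.

Thus, for large $A$, every model belongs to one of three classes. With no masking pair of order one, $O(s\log p)$ observations suffice. With a pair of order one but none of order two, the SQ sample size is $s^2$ up to logarithmic factors. With a pair of order two, it is at least $s^3$ up to such factors. No exponent strictly between one and two, or between two and three, can occur. Since $\cI=(0,1)$ is allowed, the classification also covers fully parametric distributional regressions that satisfy Assumption \ref{as}.

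\subsection{Heavy, light and bounded tails}\label{sec:tails}

\begin{theorem}\label{thm:evt}
Consider Example \ref{ex:evt}.
\begin{itemize}
\item[(i)] If $g_3\ge0$ on $\Gamma_3$, there is no masking pair of order one.
\item[(ii)] If $g_3<0$ at some point of $\Gamma_3$, there is a masking pair of order one for every $\tau_0\in(1/2,1)$.
\item[(iii)] In case (ii), there is also $\bar\tau<1$ such that, for every $\tau_0\ge\bar\tau$, there is a masking pair of order two in which $Z$ and $Y$ are bounded.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:power}
In Example \ref{ex:power}, a masking pair of order one exists if and only if $\alpha\ge2$. A masking pair of order two never exists.
\end{theorem}

These results give Table \ref{tab}. Parts (ii) and (iii) apply to the specification of \citet{ZSLT21} with $\Gamma_3=\R$, since its $\xi$ ranges over $(-1,\infty)$. In our masking pairs $\xi$ is constant, so the difficulty persists when the tail index is known. By (iii), it is not caused by unbounded indices or by vanishing scales.

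The reason for the transition is as follows. Under a heavy tail, very large responses come from the units with the largest shape or scale, and so they reveal the index. Under a light tail, a large response may come from a low location with a large scale, or from a high location with a small scale. The unspecified part of the distribution leaves enough freedom to balance these two explanations exactly. Under a bounded tail, a whole curve of indices shares one endpoint, and second moments can be balanced as well.

In case (i), Theorem \ref{thm:upper} yields extrapolation to extreme quantiles in linear time.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:evt}(i), let $X$ be a new covariate vector, and let $\tau_n\in\cI$. If $p\to\infty$ and $r_n=(s\log p/n)^{1/2}\log\{1/(1-\tau_n)\}\to0$, then the estimator of Theorem \ref{thm:upper} satisfies, uniformly over $\cM(s,p,A)$,
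\[
\frac{|Q(\tau_n,\widehat B'X)-Q(\tau_n,B'X)|}{1+|Q(\tau_n,B'X)|}=O_p(r_n).
\]
\end{corollary}

Finally, there is a simple way to exclude masking pairs.

\begin{proposition}\label{prop}
Suppose that there are $\tau_1,\dots,\tau_d\in\cI$ such that $Q(\tau_j,\gamma)$ depends only on $\gamma_1,\dots,\gamma_j$ and is strictly increasing in $\gamma_j$. Then there is no masking pair of order one. This condition and Assumption \ref{as} hold for
\[
Q(\tau,\gamma)=\gamma_1+g(\gamma_2)\frac{S(\tau,\xi)-S(\tau_1,\xi)}{S(\tau_2,\xi)-S(\tau_1,\xi)},\qquad \xi=g_3(\gamma_3),
\]
with $S$ and $g_3$ as in Example \ref{ex:evt}, $\tau_1<\tau_2$ in $\cI$, and $\Gamma=\R^3$.
\end{proposition}

This model has the same family of tails as Example \ref{ex:evt}, but the covariates act on different features of it. A parameterization of this kind was proposed for the generalized lambda distribution, without covariates, by \citet{CSW12}. The proposition also shows that the normal tail moves to the first class as soon as $\cI$ contains the median.

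\section{Implementation issues}

\subsection{The algorithm}

Let $h(y)=(2/\pi)\arctan y$ and $H(y)=(h(y),\dots,h^L(y))'$, where $h^l$ is the $l$th power of $h$. With the check function $\rho_\tau(x)=x\{\tau-I(x<0)\}$, define the bounded composite loss
\[
\ell(y,\gamma)=\sum_{j=1}^K\rho_{\tau_j}[h(y)-h\{Q(\tau_j,\gamma)\}].
\]
Put $x^{\otimes1}=x$, $x^{\otimes2}=xx'$ and $F_U(x)=\langle U,x^{\otimes k}\rangle$. Let $\mathcal U_1$ be the set of $s$-sparse vectors of norm at most one. Let $\mathcal U_2$ be the set of symmetric matrices with nuclear norm at most one and $\sum_{ij}|U_{ij}|\le s$, a relaxation in the style of \citet{AGJL07}. Linear functions are maximized over $\mathcal U_1$ by keeping the $s$ largest coordinates in absolute value, and over $\mathcal U_2$ by semidefinite programming.

The algorithm uses the data only through expectations $E\{X_iX_jf(X,Y)\}$ with $|f|\le C$; recall that $X_1=1$. In Steps 1--3, each is replaced by an estimate with error at most $\delta$. For $D\subset\R^p$, we also write $D$ for the event $X\in D$. The identity
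\[
P(D)^2\cov(a,b\mid D)=P(D)E(abI_D)-E(aI_D)E(bI_D)
\]
is used to estimate conditional covariances without division.

\medskip
\noindent\textbf{Step 1 (partition).} Fix finite sets $\mathcal W\subset[-1,1]^L$ and $\mathcal A\subset\R$. Start from a constant function $f_0:\R^p\to\mathcal W$. For $t=0,\dots,T-1$ and each level set $D$ of $f_t$, do the following.
\begin{itemize}
\item[(a)] For each $l\le L$, find $U_l\in\mathcal U_k$ that maximizes, to within $\delta$, the inner product with the estimate of $P(D)^2\cov\{X^{\otimes k},h^l(Y)\mid D\}$.
\item[(b)] Find $l\le L$ and $a\in\mathcal A$ that maximize the estimate of $P(D)^2\cov[I\{F_{U_l}(X)>a\},h^l(Y)\mid D]$. Split $D$ according to whether $F_{U_l}(x)>a$.
\item[(c)] On each piece $D'$, let $f_{t+1}$ be the $w\in\mathcal W$ that minimizes the estimate of $E\{I_{D'}\|H(Y)-w\|^2\}$.
\end{itemize}
Let $\mathcal P$ be the partition into level sets of $(f_0,\dots,f_T)$.

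\medskip
\noindent\textbf{Step 2 (pilot indices).} Fix a finite set $\mathcal G\subset\R^d$. On each $D\in\mathcal P$, let $\widetilde\gamma(x)$ be the $\gamma\in\mathcal G$ that minimizes the estimate of $E\{I_D\ell(Y,\gamma)\}$.

\medskip
The last two steps use hard thresholding with an enlarged support \citep{JTK14}. Let $\nu=A^{-3}/4$, $M=6A^3/\nu$ and $s'=\lceil s(1+\nu^{-2})\rceil$. Let $\mathcal H$ keep the $s'$ longest rows of a matrix and set the others to zero. For a bounded function $R_t(x,y)\in\R^d$, the update is
\begin{equation}\label{eq:update}
B_{t+1}=\mathcal H(B_t+A^{-2}\widehat G_t),\qquad\text{where $\widehat G_t$ estimates }E\{XR_t(X,Y)'\}.
\end{equation}

\noindent\textbf{Step 3 (pilot coefficients).} Start from $B_0=0$ and apply \eqref{eq:update} a constant number of times. Here $R_t(x,y)$ is the projection of $\widetilde\gamma(x)-B_t'x$ onto the centered ball of radius $M$.

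\medskip
\noindent\textbf{Step 4 (refinement).} Continue with $R_t(x,y)=\psi(y,B_t'x)I(\|B_t'x\|\le M)$, where
\[
\psi(y,\gamma)=\{J(\gamma)'J(\gamma)\}^{-1}J(\gamma)'\Big(\partial_\tau Q(\tau_j,\gamma)\,[\tau_j-I\{y\le Q(\tau_j,\gamma)\}]\Big)_{j\le K}.
\]

\subsection{Hyper-parameter selection}

The quantities $L$, $T$, $\mathcal W$, $\mathcal A$ and $\mathcal G$ depend only on the model and on $A$, and $\delta=cs^{-k/2}$. They are chosen in Lemmas \ref{lem:part} and \ref{lem:iter}. Steps 1--3 need a constant number of rounds of estimates. Half of the sample is divided equally among these rounds, and sample means are used. Step 4 runs for $T'=\lceil\nu^{-1}\log\{n/(s\log p)\}\rceil$ iterations. The $j$th iteration from the end uses $\lfloor n/(4j^2)\rfloor$ fresh observations.

The constants come from a compactness argument and may be very large. The algorithm establishes the dependence on $n$, $p$ and $s$, and we make no claim about its numerical performance.

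\section{Conclusions and discussions}

For smooth and regularly identified quantile index models, masking pairs determine whether about $s$, about $s^2$, or at least $s^3$ observations are needed by efficient SQ algorithms over sub-Gaussian designs. All three classes occur among standard tail models, and the heavy tails are the easiest.

Three questions remain. First, we do not know the exact exponent for bounded tails. Theorem \ref{thm:lower} stops at $k=2$ because an affine map can match only two moments of an index to those of a normal law. Second, the lower bounds are worst-case statements about SQ algorithms. They do not assert hardness under Gaussian covariates, and a reduction from a problem such as planted clique would be of interest. Third, explicit constants would be needed to turn Section 3 into a practical initializer for composite quantile regression.

\renewcommand{\thesection}{A}
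\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\setcounter{subsection}{0}
\section*{Appendix: Technical details}

\subsection{Proofs of the upper bounds}

We first analyze the algorithm for arbitrary estimates of the stated accuracy, and then account for sampling. By Jensen's inequality, every nonzero $p\times d$ matrix $\Delta$ satisfies
\begin{equation}\label{eq:mom}
E\exp\{\|\Delta'X\|^2/(A\|\Delta\|_\Fr)^2\}\le2,\qquad E\|\Delta'X\|^4\le2A^4\|\Delta\|_\Fr^4 .
\end{equation}
Similarly, every $U\in\mathcal U_k$ satisfies $E\exp\{|F_U(X)|/A^2\}\le6$. For $k=1$ use $|F_U|\le1+F_U^2$, and for $k=2$ use the spectral decomposition of $U$. The entries of $U$ have absolute sum at most $s^{k/2}$.

\begin{lemma}\label{lem:compact}
Suppose that there is no masking pair of order $k$. For all $b,v>0$ there is an integer $L$ with the following property. Every admissible pair with $E\exp(\|Z\|^2/b)\le b$ and $E\|Z-EZ\|^2\ge v$ satisfies
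\[
\max_{l\le L}\|\cov\{\Psi_k(Z),h^l(Y)\}\|_\infty\ge1/L.
\]
\end{lemma}

\begin{proof}
Otherwise there is a violating pair $(Z_L,Y_L)$ for each $L$. A subsequence converges weakly on $\Gamma\times[-\infty,\infty]$ to some $(Z,Y)$. The exponential bound passes to the limit and makes all polynomials in $Z_L$ uniformly integrable. Hence $E\|Z-EZ\|^2\ge v$, and $\cov\{\Psi_k(Z),h^l(Y)\}=0$ for all $l$. Since $h$ maps $[-\infty,\infty]$ homeomorphically onto $[-1,1]$, the Weierstrass theorem gives $E\{\Psi_k(Z)\mid Y\}=E\Psi_k(Z)$.

For bounded continuous $f\ge0$ and $\tau<\tau'$ in $\cI$, the portmanteau theorem gives
\[
\tau Ef(Z)\le E[f(Z)I\{Y\le Q(\tau,Z)\}]\le E[f(Z)I\{Y<Q(\tau',Z)\}]\le\tau'Ef(Z).
\]
Letting $\tau'\downarrow\tau$ shows that $(Z,Y)$ is admissible. It is therefore a masking pair, a contradiction.
\end{proof}

\begin{lemma}\label{lem:part}
Suppose that there is no masking pair of order $k$, and let $0<v<1$. The constants in Step 1 can be chosen so that $E\|Z-E(Z\mid\mathcal P)\|^2\le v$ whenever $\delta\le cs^{-k/2}$.
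\end{lemma}

\begin{proof}
Put $\omega=v^2/(24A^8)$. Take $L$ from Lemma \ref{lem:compact}, applied with $b=\max(A^4,2/\omega)$ and $v/2$, and put $c_1=1/(4A^2L)$. Let $\mathcal W$ be an $\eta$-net of $[-1,1]^L$ with $N\le(C/\eta)^L$ points, where $\eta$ is fixed below. Let $i_0$ be the least positive integer such that $a_0=i_0c_1/4$ satisfies $6A^2(N/\omega)e^{-a_0/A^2}\le c_1/4$. Put $\mathcal A=\{ic_1/4:-i_0\le i<i_0\}$. Since $i_0=O\{\log(1/\eta)\}$ as $\eta\to0$, we can fix $\eta$ with $\eta^2\le\omega/(4i_0^2)$.

Suppose that $E\|Z-E\{Z\mid f_t(X)\}\|^2>v$. For a level set $D$ of $f_t$, let $v_D=E\{\|Z-E(Z\mid D)\|^2\mid D\}$. By \eqref{eq:mom}, $\sum_DP(D)v_D^2\le2A^8$. The Paley--Zygmund inequality shows that the sets with $v_D\ge v/2$ have total probability at least $3\omega$. Remove the sets with $E\{\exp(\|Z\|^2/A^4)\mid D\}>2/\omega$, and those with $P(D)<\omega/N$. Each removal costs probability at most $\omega$. Call the remaining sets good; they have total probability at least $\omega$.

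Given a good set $D$, the pair $(Z,Y)$ is admissible, and Lemma \ref{lem:compact} applies. Each coordinate of $\pm\Psi_k(Z)$ equals $A^2F_U(X)$ for some $U\in\mathcal U_k$; for the linear coordinates with $k=2$, this uses $X_1=1$. Thus $\cov\{F_U(X),h^l(Y)\mid D\}\ge4c_1$ for some $U$ and $l$. Then $F=F_{U_l}(X)$ satisfies
\[
\cov\{F,h^l(Y)\mid D\}\ge4c_1-Cs^{k/2}\delta(N/\omega)^2\ge3c_1 .
\]
Let $\bar F=-a_0+(c_1/4)\sum_{a\in\mathcal A}I(F>a)$. We have $|F-\bar F|\le c_1/4+(|F|-a_0)_+$, so $E(|F-\bar F|\mid D)\le c_1/2$ by the choice of $a_0$. Hence $\cov\{\bar F,h^l(Y)\mid D\}\ge2c_1$, and one of the $2i_0$ indicators has conditional covariance at least $4/i_0$ with $h^l(Y)$.

For small $\delta$, the split selected in (b) therefore has conditional covariance at least $1/i_0$ with a coordinate of $H(Y)$. Conditioning on it reduces the variance of that coordinate within $D$ by at least $i_0^{-2}$. Writing $\mathcal R_t=E\|H(Y)-f_t(X)\|^2$ and accounting for (c), we obtain
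\[
\mathcal R_{t+1}\le\mathcal R_t-\omega/i_0^2+\eta^2+4N\delta\le\mathcal R_t-\omega/(2i_0^2).
\]
Since $\mathcal R_0\le4L$, this cannot hold for all $t<T$ if $T>8Li_0^2/\omega$. So the level sets of some $f_t$ satisfy the required bound, and so does their refinement $\mathcal P$.
\end{proof}

For a function $\widetilde\gamma:\R^p\to\R^d$, put
\[
\mathcal E(\widetilde\gamma)=E\{\ell(Y,\widetilde\gamma(X))-\ell(Y,Z)\},\qquad
\mathcal D(\widetilde\gamma)=E\min\{1,\|\widetilde\gamma(X)-Z\|^2\}.
\]

\begin{lemma}\label{lem:loss}
Uniformly over $s$, $p$, $\widetilde\gamma$ and $\cM(s,p,A)$, we have $\mathcal E(\widetilde\gamma)\to0$ if and only if $\mathcal D(\widetilde\gamma)\to0$.
\end{lemma}

\begin{proof}
The loss is bounded, $|\ell(y,\gamma)-\ell(y,z)|\le\sum_j|q_j(\gamma)-q_j(z)|$, and $Z$ is uniformly tight. This proves the ``if'' part. For the converse, the excess loss given $X$ is
\[
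\sum_j\int_{q_j(Z)}^{q_j(\widetilde\gamma(X))}\{P(Y\le y\mid X)-\tau_j\}h'(y)\,dy,
\]
and each term is nonnegative. Fix $R,\epsilon>0$. By compactness and continuity of $q^{-1}$, there is $c>0$ such that $\|z\|\le R$ and $\|\gamma-z\|\ge\epsilon$ imply $|q_j(\gamma)-q_j(z)|\ge2c$ for some $j$. Choose $a>0$ such that $\tau_j\pm a\in\cI$ and $|Q(\tau_j\pm a,z)-q_j(z)|\le c$ for all $j$ and $\|z\|\le R$.

On the event $\{\|Z\|\le R,\ \|\widetilde\gamma(X)-Z\|\ge\epsilon\}$, one range of integration contains an interval of length $c$ on which $|P(Y\le y\mid X)-\tau_j|\ge a$. This interval lies in a fixed bounded set, so the conditional excess loss is at least some $c'>0$. Hence $\mathcal D\le\epsilon^2+P(\|Z\|>R)+\mathcal E/c'$.
\end{proof}

\begin{lemma}\label{lem:iter}
Let $e_t=\|B_t-B\|_\Fr$, and let the entries of $\widehat G_t$ have errors at most $\delta_t$.
\begin{itemize}
\item[(a)] Let $0<\epsilon\le1$. If $\mathcal D(\widetilde\gamma)$ and $\sqrt s\max_t\delta_t$ are below a constant $c_\epsilon>0$, Step 3 reaches $e_t\le\epsilon$ after $C_\epsilon$ iterations.
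\item[(b)] There is $\epsilon_0\in(0,1]$ such that, in Step 4, $e_t\le\epsilon_0$ implies $e_{t+1}\le(1-2\nu)e_t+C\sqrt s\,\delta_t$.
\item[(c)] If there is no masking pair of order $k$, the constants in Steps 1 and 2 can be chosen so that $\mathcal D(\widetilde\gamma)\le c_\epsilon$ whenever $\delta\le c'_\epsilon s^{-k/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Delta_t=B-B_t$ and $E\{R_t(X,Y)\mid X\}=\Delta_t'X+r_t(X)$. Let $W=B_t+A^{-2}\widehat G_t$. Let $S$ be the row support of $B$ and $S'$ the set of rows kept by $\mathcal H$. A subscript set means that all other rows are set to zero. If $s'<p$, no row of $W$ in $S\setminus S'$ is longer than a row in $S'\setminus S$. The former set has at most $s$ elements, and the latter at least $s/\nu^2$. Therefore $\|W_{S\setminus S'}\|_\Fr\le\nu\|W_{S'\setminus S}\|_\Fr$, and
\[
e_{t+1}\le(1+\nu)\|(W-B)_{S\cup S'}\|_\Fr .
\]
This is trivial if $s'\ge p$. The matrix $I_p-A^{-2}E(XX')$ has operator norm at most $1-4\nu$, and $\|E(Xr_t')\|_\Fr\le A\|r_t\|_{L^2}$. Consequently, for any $\eta\ge0$,
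\begin{equation}\label{eq:contract}
\|r_t\|_{L^2}\le\nu e_t+\eta\quad\Longrightarrow\quad e_{t+1}\le(1-2\nu)e_t+2\eta+C\sqrt s\,\delta_t .
\end{equation}

(a) In Step 3, $\|r_t\|\le\min\{2M,\|\widetilde\gamma(X)-Z\|\}+\|\Delta_t'X\|^2/M$. If $e_t\le A$, then \eqref{eq:mom} gives the hypothesis of \eqref{eq:contract} with $\eta=2M\mathcal D(\widetilde\gamma)^{1/2}$. Choose $c_\epsilon$ so that $2\eta+C\sqrt s\,\delta_t\le\nu\epsilon$. By induction, $e_t\le A$ and $e_t\le(1-2\nu)^tA+\epsilon/2$.

(b) Let $\|\gamma\|\le M$. For $z$ within a fixed small distance of $\gamma$, the implicit function theorem gives $t_j\in\cI$ with $Q(t_j,z)=Q(\tau_j,\gamma)$ and
\[
\partial_\tau Q(\tau_j,\gamma)(\tau_j-t_j)=\partial_\gamma Q(\tau_j,\gamma)'(z-\gamma)+O(\|z-\gamma\|^2),
\]
uniformly in $\gamma$. When $Z=z$, we have $P\{Y\le Q(\tau_j,\gamma)\mid X\}=t_j$. Hence
\[
\|E\{\psi(Y,\gamma)\mid X\}-(Z-\gamma)\|\le C\|Z-\gamma\|^2 .
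\]
Since $\psi$ is bounded for $\|\gamma\|\le M$, this holds for all $Z$ after enlarging $C$. Thus $\|r_t\|\le C\|\Delta_t'X\|^2+\|\Delta_t'X\|\,\|B_t'X\|/M$. If $e_t\le1$, then $\|B_t\|_\Fr\le2A$, and \eqref{eq:mom} gives $\|r_t\|_{L^2}\le Ce_t^2+\nu e_t/2$. Take $\epsilon_0$ small and apply \eqref{eq:contract} with $\eta=0$.

(c) Let $\bar\gamma(X)$ be the point of $\mathcal G$ nearest to $E(Z\mid\mathcal P)$. Take $v$ small in Lemma \ref{lem:part}, and let $\mathcal G$ be a fine net of a large ball. Then $\mathcal D(\bar\gamma)$ is as small as desired. By construction, $\mathcal E(\widetilde\gamma)\le\mathcal E(\bar\gamma)+2|\mathcal P|\delta$, where $|\mathcal P|\le|\mathcal W|^{T+1}$. Apply both directions of Lemma \ref{lem:loss}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:info} and \ref{thm:upper}]
Given the earlier rounds, each round estimates at most $Cp^2$ means of uniformly sub-exponential variables. By Bernstein's inequality, $m\ge j\log p$ fresh observations make all errors at most $C(j\log p/m)^{1/2}$, with probability at least $1-p^{-j}$. So if $n\ge Cs^k\log p$, parts (a) and (c) of Lemma \ref{lem:iter} show that Step 3 ends with error at most $\epsilon_0$, with probability at least $1-C/p$.

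Put $\Lambda=n/(s\log p)$. Step 4 uses at most $n/2$ observations, and $T'=O(\log\Lambda)$. With probability at least $1-2/p$, the $j$th iteration from the end has $\sqrt s\,\delta_t\le Cj^{3/2}\Lambda^{-1/2}$ for all $j\le T'$. For large $\Lambda$ these bounds are uniformly small, so Lemma \ref{lem:iter}(b) keeps $e_t\le\epsilon_0$. The final error is at most
\[
(1-2\nu)^{T'}+C\Lambda^{-1/2}\sum_{j\ge1}(1-2\nu)^{j-1}j^{3/2}\le C\Lambda^{-1/2}.
\]
This is \eqref{eq:rate}. When $k=1$, each observation is used once at cost $O(p)$, and each thresholding costs $O(p)$. When $k=2$, each observation costs $O(p^2)$, and a constant number of semidefinite programs is solved.

For the SQ statement, run Steps 1--3 only. They need $O(p^k)$ means. If $V$ is one of the variables involved, then $V_+=\sum_{m\ge0}\min\{1,(V-m)_+\}$. The $m$th term lies in $[0,1]$ and has mean at most $Ce^{-cm}$. Querying the first $O(\log n)$ terms for $V$ and for $-V$ estimates $EV$ to within $Cn^{-1/2}$. This proves Theorem \ref{thm:upper}.

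For Theorem \ref{thm:info}, replace Steps 1 and 2 by a search. Take an $\eta$-net of the permitted coefficient matrices, of log-cardinality at most $s\log p+sd\log(1+2A/\eta)$. Let $\check B$ minimize the empirical mean of $\ell(Y,\check B'X)$ over the net, using $\lfloor n/4\rfloor$ observations, and put $\widetilde\gamma(x)=\check B'x$. Take $\eta$ small and $n\ge Cs\log p$. By Hoeffding's inequality and Lemma \ref{lem:loss}, $\mathcal D(\widetilde\gamma)\le c_{\epsilon_0}$ with probability at least $1-1/p$. Steps 3 and 4 need no condition on masking pairs, and they finish the proof as above.
\end{proof}

\subsection{Proof of the lower bound}

We use the Mehler kernel
\[
\mathsf M_\rho(w,w^*)=\frac1{\sqrt{1-\rho^2}}\exp\Big\{\frac{2\rho ww^*-\rho^2(w^2+w^{*2})}{2(1-\rho^2)}\Big\}=\sum_{j\ge0}\frac{\rho^j}{j!}\mathrm{He}_j(w)\mathrm{He}_j(w^*),
\]
where $|\rho|<1$ and $\mathrm{He}_j$ are the Hermite polynomials. The function $\mathsf M_a(\cdot,w)$ is the density of $N(aw,1-a^2)$ relative to $N(0,1)$. For jointly standard normal $G,G^*$ with correlation $\rho$, the series gives $E\{\mathsf M_a(G,w)\mathsf M_a(G^*,w^*)\}=\mathsf M_{a^2\rho}(w,w^*)$. Also,
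\begin{equation}\label{eq:mehler}
\mathsf M_\rho(w,w^*)\le(1-\rho^2)^{-1/2}\exp\Big\{\frac{|\rho|(w^2+w^{*2})}{2(1+|\rho|)}\Big\}.
\end{equation}

\begin{lemma}\label{lem:overlap}
Let $s_0\ge4$ and $p_0\ge s_0^2$. Draw $v\in\R^{p_0}$ by choosing a uniform support of size $s_0$ and then a uniform unit vector on it. Let $v^*$ be an independent copy, and put $\rho=v'v^*$. Then $E(1-\rho^2)^{-1}\le2$ and $P(|\rho|>t)\le2e^{1-s_0t/2}$.
\end{lemma}

\begin{proof}
Let $S$ and $S^*$ be the supports. Given $S$ and $v^*$, the variable $\rho$ has the law of $\|v_S^*\|\theta$, where $\theta$ is a coordinate of a uniform unit vector in $\R^{s_0}$. The first claim follows from $E(1-\theta^2)^{-1}=(s_0-2)/(s_0-3)$.

Next, $Ee^{\lambda\theta}\le e^{\lambda^2/(2s_0)}$. Given $j=|S\cap S^*|$, the product of $\|v_S^*\|^2$ and an independent $\chi^2_{s_0}$ variable is $\chi_j^2$. By Jensen's inequality,
\[
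Ee^{s_0\rho/2}\le Ee^{s_0\|v_S^*\|^2/8}\le E(4/3)^{j/2}\le E2^j=E\sum_{S_1\subset S}I(S_1\subset S^*)\le(1+s_0/p_0)^{s_0}\le e.
\]
Markov's inequality and symmetry complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The family of laws.} Write the index of the masking pair as $Z=EZ+\Lambda W$. Here $\Lambda$ has full column rank $r\ge1$, $EW=0$ and $E(WW')=I_r$. Then $E(W\mid Y)=0$, and also $E(WW'\mid Y)=I_r$ if $k=2$. Fix $c_0>0$ with $E\exp(c_0\|W\|^2)\le2$.

Let $s_0=\lfloor(s-1)/r\rfloor$ and $p_0=\lfloor(p-1)/r\rfloor$, so that $p_0\ge s_0^2$. In $r$ disjoint blocks of $p_0$ coordinates of $\R^{p-1}$, draw independent vectors $v_1,\dots,v_r$ as in Lemma \ref{lem:overlap}. Let $\Pi$ be the law of $V=(v_1,\dots,v_r)$. With $G\sim N(0,I_{p-1})$ independent of $(W,Y)$, put
\[
\widetilde X=VW+(I_{p-1}-VV')G,\qquad X=(1,\widetilde X')'.
\]
Let $P_V$ be the law of $(X,Y)$. Let $B_V$ have first row $EZ'$ and remaining rows $V\Lambda'$. Then $B_V'X=Z$, the law of $Y$ given $X$ is its law given $Z$, and $E(XX')=I_p$. So $P_V\in\cM(s,p,A)$ for an $A$ that depends only on the pair. Let $P_0$ be the law obtained with $\widetilde X=G$.

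\emph{Correlations.} Let $W^*$ be a conditionally independent copy of $W$ given $Y$. For $\rho\in(-1,1)^r$, put $\mathcal K(\rho)=E\prod_i\mathsf M_{\rho_i}(W_i,W_i^*)$. By \eqref{eq:mehler} and dominated convergence, $\mathcal K$ is smooth near zero. Its partial derivative of multi-order $(j_1,\dots,j_r)$ at zero is $E[E\{\prod_i\mathrm{He}_{j_i}(W_i)\mid Y\}^2]$. This vanishes when $1\le\sum_ij_i\le k$. Hence, with $t=cn^{-1/(k+1)}$ and $c$ small,
\begin{equation}\label{eq:small}
\mathcal K(\rho)\le1+1/(100n)\qquad\text{for }\|\rho\|_\infty\le t.
\end{equation}

Let $R^2=\log(800n)/c_0$, so that $\varepsilon=P(\|W\|>R)\le1/(400n)$. Let $P_V^R$ be $P_V$ conditioned on $\|W\|\le R$. For a set $\mathcal V$ with $\Pi(\mathcal V)>0$, let $\bar P$ be the average of $P_V^R$ over $\Pi(\cdot\mid\mathcal V)$.

These laws may be singular. We therefore first replace $\widetilde X$ by $a\widetilde X+(1-a^2)^{1/2}G^*$, with $0<a<1$ and $G^*$ an independent copy of $G$. The smoothed version of $P_V^R$ has density
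\[
(1-\varepsilon)^{-1}E\Big\{I(\|W\|\le R)\prod_i\mathsf M_a(v_i'\widetilde x,W_i)\ \Big|\ Y=y\Big\}
\]
relative to $P_0$. With $\rho_i=v_i'v_i^*$, the inner product in $L^2(P_0)$ of the densities for $V$ and $V^*$ is
\[
(1-\varepsilon)^{-2}E\Big\{I(\|W\|\le R,\ \|W^*\|\le R)\prod_i\mathsf M_{a^2\rho_i}(W_i,W_i^*)\Big\}.
\]
If $\|\rho\|_\infty\le t$, bound the expectation by \eqref{eq:small}. Otherwise bound it by $e^{R^2/2}\prod_i(1-\rho_i^2)^{-1/2}$, using \eqref{eq:mehler}. Average over $V,V^*\in\mathcal V$, and apply the Cauchy--Schwarz inequality and Lemma \ref{lem:overlap}. The resulting bound does not depend on $a$. Since the $\chi^2$ divergence is weakly lower semicontinuous, letting $a\uparrow1$ gives
\begin{equation}\label{eq:chi}
1+\chi^2(\bar P\|P_0)\le(1-\varepsilon)^{-2}\Big\{1+\frac1{100n}+\frac{Cn^Ce^{-s_0t/4}}{\Pi(\mathcal V)^2}\Big\}.
\end{equation}

\emph{One query.} Fix $\phi$ with values in $[0,1]$. Let $\mu_0$, $\mu_V$ and $\mu_V^R$ be its means under $P_0$, $P_V$ and $P_V^R$. Let $\mathcal V$ be the set on which $\mu_V^R-\mu_0>\{\mu_0(1-\mu_0)/(16n)\}^{1/2}$. If $\Pi(\mathcal V)>0$, the Cauchy--Schwarz inequality gives $\chi^2(\bar P\|P_0)>1/(16n)$. The last fraction in \eqref{eq:chi} must then exceed $1/(100n)$. So $\Pi(\mathcal V)\le Cn^Ce^{-s_0t/8}$, and the same holds for the opposite sign.

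Outside these two sets, $u=|\mu_V-\mu_0|$ satisfies
\[
u\le\varepsilon+\frac14\sqrt{\frac{\mu_V(1-\mu_V)+u}{n}}\le\frac1{4n}+\frac14\sqrt{\frac{\mu_V(1-\mu_V)}n}+\frac u8 .
\]
Thus $\mu_0$ is a valid answer of $\mathrm{VSTAT}(n)$ under $P_V$.

\emph{Conclusion.} Let the oracle return $\mu_0$ whenever this is valid, and $\mu_V$ otherwise. Fix the random seed of the algorithm, and run it with the answers $\mu_0$. This determines its queries, $\widehat B$ and $\widehat f$, none of which depends on $V$. Add the query $\ell_0\{y,\widehat f(x)\}$. Outside a set of $\Pi$-measure $C(N+1)n^Ce^{-s_0t/8}$, all these answers are valid, so the run under $P_V$ is the same. Under $P_0$, $X$ and $Y$ are independent, and $Y$ has the same law as under $P_V$. The added query therefore gives the bound on the loss.

Let $2c$ be the least singular value of $\Lambda$. If both $B_V$ and $B_{V^*}$ are at distance less than $c$ from $\widehat B$, then $\|V-V^*\|_\Fr<1$, and so $\rho_1>1/2$. By Lemma \ref{lem:overlap}, $\Pi(\|\widehat B-B_V\|_\Fr<c)^2\le2e^{1-s_0/4}$. Averaging over the seed and using Fubini's theorem yields a single $V$ with the stated probability.
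\end{proof}

\subsection{Proofs for the tail models}

\begin{proof}[Proof of Lemma \ref{lem:ex}]
In Example \ref{ex:power}, two quantiles determine $\gamma$ by a smooth map. In Example \ref{ex:evt}, $S(\tau,\xi)=\int_{\tau_*}^\tau\dot S(u,\xi)\,du$ with $\dot S=\partial_\tau S$, where $\tau_*=1/2$, $0$ and $1/e$ for the three families. With $x=\log\{u/(1-u)\}$, the function $\partial_\xi\log\dot S(u,\xi)$ equals, respectively,
\[
-\tfrac12\log\{u(1-u)\}+\tfrac x2\tanh\{(1+\xi)x/2\},\qquad-\log(1-u),\qquad-\log(-\log u).
\]
Each is positive, strictly increasing on $(\tau_*,1)$, and at most $-\log(1-u)$. In particular,
\begin{equation}\label{eq:S}
0<\partial_\xi\log S(\tau,\xi)\le-\log(1-\tau),\qquad\tau>1/2.
\end{equation}
Take $\tau_1<\tau_2<\tau_3$ in $\cI$. The ratio $(q_3-q_2)/(q_2-q_1)$ depends only on $\xi$. Its logarithmic derivative is a weighted mean of $\partial_\xi\log\dot S$ over $(\tau_2,\tau_3)$ minus one over $(\tau_1,\tau_2)$, and so it is positive. We can thus recover $\gamma_3$, $\gamma_2$ and $\gamma_1$ in turn. This gives a continuously differentiable left inverse of $q$ on a neighborhood of its range, and Assumption \ref{as} follows.
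\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{eq:rate} and \eqref{eq:mom}, $\widehat B'X-Z=O_p\{(s\log p/n)^{1/2}\}$ and $Z=O_p(1)$. By \eqref{eq:S}, the logarithm of $g(Z_2)S\{\tau_n,g_3(Z_3)\}$ is estimated with error $O_p(r_n)$. This product is at most $|Q(\tau_n,Z)|+|Z_1|$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $(Z,Y)$ be admissible with $E(Z_j\mid Y)=EZ_j$. Suppose that $Q(\tau,Z)=\varphi(Z_j)$ almost surely, for some $\tau\in\cI$ and some strictly increasing $\varphi$ on $\R$. Then $Z_j$ is almost surely constant.
\end{lemma}

\begin{proof}
Let $y=\varphi(EZ_j)$. Since $\cI$ is open, $P(Y\le y\mid Z)-\tau$ has the same sign as $EZ_j-Z_j$. So $E[(Z_j-EZ_j)\{I(Y\le y)-\tau\}]$ is negative unless $Z_j$ is constant. By assumption it is zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Apply Lemma \ref{lem:mono} to $j=1,\dots,d$ in turn. For the displayed model, take any $\tau_3>\tau_2$ and use the ratio from the proof of Lemma \ref{lem:ex}.
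\end{proof}

\begin{proof}[Proof of the nonexistence claims in Theorems \ref{thm:evt} and \ref{thm:power}]
Let $(Z,Y)$ be admissible with $E(Z\mid Y)=EZ$. We show that $Z$ is constant. By Lemma \ref{lem:mono}, it suffices to treat the scale and shape indices. Put $\sigma=g(Z_2)$, which has finite moments of all orders. We may take $Y=Q_Y(U\mid Z)$, with $U$ uniform and independent of $Z$. Then $Y\le Q(U\vee\tau_0,Z)$, with equality if $U>\tau_0$. For every $\varphi\ge0$,
\begin{equation}\label{eq:balance}
E\{(Z_j-EZ_j)_+\varphi(Y)\}=E\{(EZ_j-Z_j)_+\varphi(Y)\}.
\end{equation}

\emph{The shape index in Theorem \ref{thm:evt}(i).} Suppose that $Z_3$ is not constant. Choose $0\le g_3(EZ_3)<a<b$ with $P\{g_3(Z_3)>b\}>0$, and let $\varphi(y)=y_+^{1/b}$. For $\xi>0$ we have $S(\tau,\xi)\sim(1-\tau)^{-\xi}/\xi$ as $\tau\to1$. So $E\{\varphi(Y)\mid Z\}=\infty$ when $g_3(Z_3)>b$, and the left side of \eqref{eq:balance} is infinite for $j=3$. When $Z_3<EZ_3$, \eqref{eq:S} gives $Y\le|Z_1|+C\sigma(1-U)^{-a}$. The right side is therefore finite, a contradiction.

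\emph{The scale index for constant $\xi>0$.} As $y\to\infty$, $y^{1/\xi}P(Y>y\mid Z)$ tends to $(\sigma/\xi)^{1/\xi}$ and is bounded by $C(|Z_1|+\sigma)^{1/\xi}$. Dominated convergence gives $\cov\{Z_2,g(Z_2)^{1/\xi}\}=0$. Since $g$ is strictly increasing, $Z_2$ is constant.

\emph{The scale index for $\xi=0$, or in Example \ref{ex:power} with $\alpha<2$.} If $\xi=0$, then $S(\tau)=-\log(1-\tau)+O(1)$, and we put $\alpha=1$. Let $\zeta=S(U\vee\tau_0)$. In both cases, $E\exp\{(c\zeta)^\alpha\}$ is finite for $c<1$ and infinite for $c>1$. If $Z_2$ is not constant, choose $b>g(EZ_2)$ with $P(\sigma>b)>0$, and let $\varphi(y)=\exp\{(y_+/b)^\alpha\}$. The left side of \eqref{eq:balance} is infinite for $j=2$. When $Z_2<EZ_2$, we have $\varphi(Y)\le\exp\{C|Z_1|^\alpha+(c\zeta)^\alpha\}$ for some $c<1$. Since $\alpha<2$ and $Z$ is sub-Gaussian, the right side is finite, a contradiction.

\emph{Order two in Example \ref{ex:power}.} Suppose also that $E(ZZ'\mid Y)$ is constant, and that $Z_2$ is not constant. Choose $EZ_2<a<b$ with $P(Z_2>b)>0$. For large $R$, and then for large $y$,
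\begin{align*}
P(Y>y,\ Z_2\le a,\ |Z_1|\le R)&\le P\{\zeta>(y-R)/g(a)\},\\
P(Y>y)&\ge cP\{\zeta>(y+R)/g(b)\}.
\end{align*}
The ratio of the right sides tends to zero as $y\to\infty$. Moreover, $P(|Z_1|>R\mid Y>y)\le EZ_1^2/R^2$. Since $R$ is arbitrary, $P(Z_2\le a\mid Y>y)\to0$. Therefore
\[
EZ_2=E(Z_2\mid Y>y)\ge a-\{E(a-Z_2)^2\,P(Z_2\le a\mid Y>y)\}^{1/2}\to a,
\]
a contradiction.
\end{proof}

In the remaining proofs, the shape index in Example \ref{ex:evt} is held at a point of $\Gamma_3$ where $\xi\in(-1,0)$, and it is dropped from the notation.

\begin{proof}[Proof of Theorem \ref{thm:evt}(ii) and of existence in Theorem \ref{thm:power}]
Let $\zeta_0=S(\tau_0)>0$. Let $\zeta=S(U)$, now with $U$ uniform on $(\tau_0,1)$. Its density satisfies $f(x)\le C\exp(-x^\alpha)$ with $\alpha\ge2$. In Example \ref{ex:evt} we take $\alpha=2$, which is possible because $\zeta$ is bounded and $\dot S\ge1$ on $(1/2,1)$. Below, $\zeta$ is always drawn independently of the other variables.

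We use the indices $\gamma(t)=(t,-bt)$ with $b=4/\zeta_0$. They have location $t$ and scale $\sigma(t)=g(-bt)$. We shall construct sub-Gaussian $T_-\le-1$ and $T_+\ge1$, and admissible pairs $(\gamma(T_\pm),Y_\pm)$, such that $Y_-$ and $Y_+$ have the same law.

\emph{Large scales.} Let $\varsigma_0$ be large. In Example \ref{ex:power}, put $\varsigma=\varsigma_0$. In Example \ref{ex:evt}, let $\varsigma$ have density proportional to $e^{-x^2}$ on $[\varsigma_0,\infty)$. Put
\[
T_-=-g^{-1}(\varsigma)/b,\qquad y_0=\zeta_0\varsigma_0-g^{-1}(\varsigma_0)/b,
\]
so that $\sigma(T_-)=\varsigma$. For both links and $x\ge1$, we have $0\le g^{-1}(x)\le x$, $0<(g^{-1})'(x)\le2$ and $|(g^{-1})''(x)|\le1$. It follows that $T_-+\varsigma\zeta_0\ge y_0\ge3\zeta_0\varsigma_0/4$. The variables $T_-$ and $T_-+\varsigma\zeta$ are sub-Gaussian. Let $a$ be the density of the latter, which vanishes below $y_0$. We claim that
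\begin{equation}\label{eq:slow}
a(y)\exp(C_1y^\alpha)\ \text{is nondecreasing on }(0,\infty),
\end{equation}
with $C_1$ independent of $\varsigma_0$.

In Example \ref{ex:power}, $|T_-|\le y_0$, so $(\log a)'(y)\ge-\alpha(2y)^{\alpha-1}$ for $y>y_0$. In Example \ref{ex:evt}, condition on $\zeta$ and write $y=\varphi(\varsigma)=\zeta\varsigma-g^{-1}(\varsigma)/b$. Then $\varphi'\ge\zeta_0/2$, $|\varphi''|\le\zeta_0/4$ and $y\ge3\zeta_0\varsigma/4$. The conditional density is supported on a right half-line, where its logarithmic derivative is $-(2\varsigma+\varphi''/\varphi')/\varphi'\ge-7y/\zeta_0^2$. So each conditional density satisfies \eqref{eq:slow}, and so does their mixture.

\emph{Small scales.} Let $T_+=1$ with probability $\tau_0$, and otherwise let $T_+$ have density $a$. Let $a_+$ be the density of $T_++\sigma(T_+)\zeta$. We claim that, for large $\varsigma_0$,
\begin{equation}\label{eq:dom}
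a_+\le a\qquad\text{on }(y_0,\infty).
\end{equation}
All $o(1)$ terms below are as $\varsigma_0\to\infty$, uniformly in $y>y_0$.

In Example \ref{ex:evt}, the atom at $1$ contributes nothing above $y_0$. In Example \ref{ex:power}, its contribution divided by $a(y)$ is at most $C\varsigma_0\exp\{(2y/\varsigma_0)^\alpha-(y-1)^\alpha\}=o(1)$. By \eqref{eq:slow}, the remaining contribution is at most
\[
(1-\tau_0)\,a(y)\int_{y_0}^y\exp\{C_1(y^\alpha-t^\alpha)\}\frac{f(x)}{\sigma(t)}\,dt,\qquad x=\frac{y-t}{\sigma(t)} .
\]
For $t>0$ we have $e^{-bt}/2\le\sigma(t)\le e^{-bt}$ and $|\sigma'(t)|\le be^{-bt}$.

The part of the range where $x\le t$ is an interval, because $t+t\sigma(t)$ increases for large $t$. On it, $y^\alpha-t^\alpha=o(1)$ and $dx/dt=-\{1+x\sigma'(t)\}/\sigma(t)=-\{1+o(1)\}/\sigma(t)$. Changing variables to $x$ bounds this part of the integral by $1+o(1)$. Where $x>t$, we have $y\le2x$ and
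\[
C_1(y^\alpha-t^\alpha)\le C_1\alpha(2x)^{\alpha-1}x\sigma(t)\le x^\alpha/2 .
\]
The integrand is then at most $C\exp(bt-t^2/2)$, and this part is $o(1)$. Hence $a_+\le\{1-\tau_0+o(1)\}a$, which proves \eqref{eq:dom}.

\emph{Matching the responses.} Let $\mu$ be the measure with density $(1-\tau_0)(a-a_+)/\tau_0$ on $(y_0,\infty)$. Since $\zeta>0$, for $y\ge y_0$ we have $\int_y^\infty a_+\ge P(T_+>y)=(1-\tau_0)\int_y^\infty a$. Therefore $\mu(y,\infty)\le P(T_+>y)$. Add an atom at zero to make $\mu$ a probability measure. It is stochastically smaller than $T_+$, so there is a coupling with $Y_0\sim\mu$ and $Y_0\le T_+$.

Using an independent coin, let $Y_+=Y_0$ with probability $\tau_0$, and $Y_+=T_++\sigma(T_+)\zeta$ otherwise. Then $(\gamma(T_+),Y_+)$ is admissible. Also, $Y_+$ has density $(1-\tau_0)a$ on $(y_0,\infty)$, and so $P(Y_+\le y_0)=\tau_0$.

With probability $1-\tau_0$, let $Y_-=T_-+\varsigma\zeta$. Otherwise, draw $Y_-$ independently from the law of $Y_+$ given $Y_+\le y_0$. Since $y_0\le T_-+\varsigma\zeta_0$, the pair $(\gamma(T_-),Y_-)$ is admissible. By construction, $Y_-$ and $Y_+$ have the same law.

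Finally, let the law of $(T,Y)$ be proportional to $|t|^{-1}$ times the sum of the laws of $(T_+,Y_+)$ and $(T_-,Y_-)$. The conditional laws given $T$ are unchanged, and $T$ is sub-Gaussian and not constant. For bounded $\varphi$, $E\{T\varphi(Y)\}$ is proportional to $E\varphi(Y_+)-E\varphi(Y_-)=0$. Thus $(\gamma(T),Y)$ is a masking pair of order one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:evt}(iii)]
Put $\lambda=-\xi$ and $\kappa=1/\lambda>1$, so that $S(1)=\kappa$. Let $F(x)=P\{\kappa-S(U)\le x\}$ with $U$ uniform on $(0,1)$. We write $*$ for convolution on $[0,\infty)$ and $\delta_u$ for a unit mass at $u$.

\emph{Behavior at the endpoint.} We claim that, for small $x$,
\begin{equation}\label{eq:series}
F(x)=(\lambda x)^\kappa\Big(1+\sum_ic_ix^{e_i}\Big),\qquad e_i\ge\kappa-1,
\end{equation}
where the series converges absolutely. For the second and third families, $F(x)$ equals $(\lambda x)^\kappa$ and $1-\exp\{-(\lambda x)^\kappa\}$, so this is clear. For the Tukey lambda family, $v=F(x)$ solves $\lambda x=v^\lambda+v\varphi(v)$, where $\varphi(v)=\{1-(1-v)^\lambda\}/v$ is analytic at zero. With $v=(\lambda x\varrho)^\kappa$, this becomes
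\[
1=\varrho+(\lambda x)^{\kappa-1}\varrho^\kappa\varphi\{(\lambda x)^\kappa\varrho^\kappa\}.
\]
By the analytic implicit function theorem, $\varrho$ is an analytic function of $(x^{\kappa-1},x^\kappa)$ that equals one at the origin. This proves \eqref{eq:series}.

With $\mathrm B$ the beta function, $x^{\kappa+e}=(x^\kappa*x^{e-1})/\mathrm B(\kappa+1,e)$ and $1/\{e\,\mathrm B(\kappa+1,e)\}\le C(1+e)^\kappa$. So \eqref{eq:series} gives $F=\lambda^\kappa\,x^\kappa*(\delta_0+b)$ near zero, for some function $b$ that is integrable there.

\emph{Six indices with a common endpoint.} All indices on the curve $\{(-\kappa g(r),r):r\in\R\}$ have upper endpoint zero. No nonzero polynomial vanishes on this curve, because $g(r)\sim e^r$ as $r\to-\infty$. So the curve contains points $z_1,\dots,z_6$ whose images under $\Psi_2$ are affinely independent in $\R^5$. Let $m$ be the average of these images, and let $\sigma_j$ be the scale at $z_j$. Define
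\[
z_j(u)=z_j-(u,0),\qquad\phi_j(u)=\Psi_2\{z_j(u)\}-m,\qquad F_j(x)=F(x/\sigma_j).
\]
Under the full parametric law with index $z_j(u)$, the variable $-Y$ has distribution function $F_j(\cdot-u)$. Near zero, $F_j=a_j\,x^\kappa*(\delta_0+b_j)$ with $a_j>0$ and $b_j$ integrable.

For small $u\ge0$, the origin has barycentric coordinates $\pi_j(u)\ge1/12$ in the simplex with vertices $\phi_j(u)$. Each $v\in\R^5$ is uniquely $\sum_jl_j\phi_j(u)$ with $\sum_jl_j=0$. Put $R_j(u,v)=l_j-\pi_j(u)\min_i\{l_i/\pi_i(u)\}$. Then
\[
R_j(u,v)\ge0,\qquad\sum_jR_j(u,v)\phi_j(u)=v,\qquad R_j(u,0)=0.
\]
Moreover, $R_j$ is continuous, and Lipschitz in $v$ uniformly in $u$.

\emph{Balance near the endpoint.} Consider the following system on $[0,t]$:
\[
\omega_j(u)=R_j\Big(u,\ -\sum_i\big[b_i(u)\phi_i(0)+\{b_i*(\phi_i\omega_i)\}(u)\big]\Big),\qquad1\le j\le6.
\]
As a map on $L^1[0,t]^6$, its right side has Lipschitz constant at most $C\max_i\int_0^t|b_i|$. For small $t$ it is a contraction. Its fixed point is nonnegative, and its norm tends to zero with $t$. Let $w_j^0=a_j^{-1}\{\delta_0+\omega_j(u)\,du\}$, a measure on $[0,t]$. Since $\sum_j\phi_j(0)=0$, the system implies that $\sum_ja_j(\delta_0+b_j)*(\phi_jw_j^0)=0$ on $[0,t]$. Convolving with $x^\kappa$ gives
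\begin{equation}\label{eq:top}
\sum_j\int\phi_j(u)F_j(x-u)\,w_j^0(du)=0,\qquad0\le x\le t.
\end{equation}
Put $v_0=\sum_j\int\phi_j\,dw_j^0$ and $w_j=w_j^0+R_j(t,-v_0)\delta_t$. Then \eqref{eq:top} also holds for $w_j$, because $F_j(x-t)=0$ for $x\le t$. The measures $w_j$ have bounded mass as $t\to0$, and
\begin{equation}\label{eq:total}
\sum_j\int\phi_j\,dw_j=0 .
\end{equation}

\emph{Completing the joint law.} We construct a finite measure for $(Z,-Y)$ that gives the index $z_j(u)$ the mass $w_j(du)$. There are three stages.

First, for each such index, let $-Y$ follow its parametric law on $[u,u+t]$. This uses the fraction $F_j(t)=O(t^\kappa)$ of the mass of the index. Integrating $\Psi_2(Z)-m$ over this part gives a vector measure in $x=-Y$. It has a density $v(x)$ supported on $[0,2t]$, with $\int\|v\|=O(t^\kappa)$. By \eqref{eq:top}, $v=0$ almost everywhere on $[0,t]$.

Second, for each index $z_j(0)$, add the density $R_j\{0,-v(x)\}$ on $(t,2t]$. This cancels $v$. It uses mass $O(t^\kappa)$, while the mass still available at $z_j(0)$ is $a_j^{-1}\{1-F_j(t)\}$. Fix $t$ small enough for this to be possible.

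Third, for every index, spread all the remaining mass uniformly over $(2t,3t)$. The vector measure now vanishes on $[0,2t]$ and has a constant density on $(2t,3t)$. By \eqref{eq:total}, this constant is zero.

After normalization, $E\{\Psi_2(Z)\mid Y\}=m$. Both variables are bounded, and $Z$ is not constant. Given $Z=z_j(u)$, the second and third stages place mass only where $-Y>u+t$. So the conditional law of $Y$ has the prescribed quantiles at all levels above $1-F_j(t)$. The pair is therefore admissible whenever $\tau_0\ge\bar\tau=1-\min_jF_j(t)$.
\end{proof}

\end{document}
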